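# Sharp Strong Converse Bounds for Composite Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test of one convex class of laws against another when the Type I error must be at most $e^{-nr}$ and $r$ exceeds the phase transition threshold $r_c$. Vera-Sigüenza and Esposito bounded the optimal power by $e^{-nE(r)}$ and showed on finite alphabets that this exponent is exact. We determine how far their bound is from the truth. For classes with densities bounded above and below on any alphabet, and for rates below a second critical rate $r_\infty$, we construct a test whose power is at least $c\,n^{-1/2}e^{-nE(r)}$ at every sample size. At almost every such rate the exact prefactor has order $n^{-(1-E'(r))/2}$. A ternary example shows that the order $n^{-1/2}$ does occur, and the composite problem is then polynomially harder than every simple pair. On finite alphabets the prefactor tends to one above $r_\infty$. For nondegenerate polytopes we also find the leading constant below $r_\infty$, and we characterise when the projected pair is asymptotically least favourable.

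**Index Terms.** Composite hypothesis testing, strong converse, finite sample bounds, Rényi projection, exact asymptotics, least favourable priors.

## I. Introduction

Consider a test of $P$ against $Q$ from $n$ independent observations, with Type I error at most $e^{-nr}$. When $r>D(Q\|P)$, the best power decays exponentially [2]–[4], and Rényi divergences of order $\lambda>1$ bound it at every $n$ [5]. For simple hypotheses the behaviour beyond the exponent is also known. If the optimal order $\lambda$ is finite, the prefactor has order $n^{-1/(2\lambda)}$. Csiszár and Longo [6] and Vazquez-Vilar et al. [7] studied its constant, and Cheng and Nakiboğlu [8] gave finite sample bounds.

Vera-Sigüenza and Esposito [1] treat two composite hypotheses. Their converse [1, Thm. 1] bounds the minimax power by $e^{-nE(r)}$, where $E$ is defined in (1) below. For compact convex classes with full support on $d$ letters, they prove that the power is $e^{-nE(r)+o(n)}$ [1, Thm. 5]. The proof counts types and leaves a factor $(n+1)^{4d}$ between its two bounds. Their polynomial refinement [1, Prop. 2] applies only below the threshold. They also ask whether mixtures over the classes can sharpen the converse.

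Below the threshold, the log-likelihood ratio of one Rényi projection controls both errors uniformly. That device goes back to Le Cam and Birgé; see [9], [10]. Above the threshold the same argument fails. One needs a lower bound on a tail probability under every alternative, and a lower bound on an exponential moment does not give one. We therefore combine the projections of many orders.

Composite strong converse exponents are also studied by Mosonyi, Szilágyi and Weiner [11], Tomamichel and Hayashi [12], and Fang and Hayashi [13]. Huang and Moulin [14] and Moulin and Johnstone [15] obtain strong large deviations for a simple null against finitely many or parametric alternatives. Gül [16] shows that a Rényi projection need not be least favourable at finite sample size. To our knowledge, the strong converse prefactor for general convex classes has not been determined before.

### A. Contributions

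1. Between $r_c$ and $r_\infty$, we show that the converse of [1] is tight within a factor $O(\sqrt n)$ on any alphabet (Theorem 1).
2. We determine the exact polynomial order at almost every rate in this range (Theorem 2).
3. We show that the factor $\sqrt n$ is optimal, and that mixtures can beat every simple pair by a power of $n$ (Theorem 3).
4. Above $r_\infty$, on finite alphabets, we show that the converse is exact up to an exponentially small relative error (Theorem 4).
5. For nondegenerate polytopes, we determine the leading constant and decide when it equals that of the projected pair (Theorem 5 and Corollary 1).

## II. Problem formulation and definitions

### A. Problem formulation

Let $\mu$ be a probability measure on a measurable space $\mathcal X$, and let $\kappa>1$. Throughout, $\mathcal C_0$ and $\mathcal C_1$ are nonempty, disjoint, convex classes of laws that are closed in $L^1(\mu)$ and whose densities take values in $[1/\kappa,\kappa]$. With $\mu$ uniform, this includes all disjoint compact convex classes with full support on a finite alphabet.

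We write $P^n[f]$ for the expectation of $f$ under $P^{\otimes n}$. A test $\varphi:\mathcal X^n\to[0,1]$ has *level* $\varepsilon$ if $P^n[\varphi]\le\varepsilon$ for all $P\in\mathcal C_0$. Its *power* is $\inf_{Q\in\mathcal C_1}Q^n[\varphi]$. The optimal power at level $e^{-nr}$ is
$$\Gamma_n(r):=1-\beta_n^\star(e^{-nr};\mathcal C_0,\mathcal C_1),$$
where $\beta_n^\star$ is the minimax Type II error. For a simple pair we write $\Gamma_n(r;P,Q)$.

### B. Definitions

For $\lambda>1$, put $a_\lambda=(\lambda-1)/\lambda$ and
$$H_\lambda(Q,P)=\int q^\lambda p^{1-\lambda}d\mu,\qquad D_\lambda(Q\|P)=\frac{\log H_\lambda(Q,P)}{\lambda-1}.$$
The classes are weakly compact in $L^2(\mu)$, and $H_\lambda$ is convex and norm continuous. It therefore attains its minimum $H_\lambda^\star$ on $\mathcal C_1\times\mathcal C_0$. A minimiser is a *projected pair*. We write $h_\lambda$ for its log-likelihood ratio and $D_\lambda$ for its divergence. The same argument shows that $r_c:=\min D(Q\|P)$ is attained, so $r_c>0$.

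**Definition 1.** Let $D_\infty=\lim_{\lambda\to\infty}D_\lambda$, and set
$$e_r(\lambda)=a_\lambda(r-D_\lambda),\qquad E(r)=\sup_{\lambda>1}e_r(\lambda),\qquad r_\infty=\sup\{r:E(r)>r-D_\infty\}.\tag{1}$$

The function $E$ is convex, and it is positive exactly when $r>r_c$. The difference $E(r)-r$ is nonincreasing and at least $-D_\infty$. Hence $E(r)>r-D_\infty$ for $r<r_\infty$, with equality for $r\ge r_\infty$. Since $D_\infty\ge D_2>r_c$, we have $r_c<r_\infty\le\infty$.

**Definition 2.** A rate $r\in(r_c,r_\infty)$ is *regular* if there are $\lambda_r>1$ and $\gamma>0$ such that
$$E(r)-e_r(\lambda)\ge\gamma(a_\lambda-a_{\lambda_r})^2\qquad\text{for all }\lambda>1.$$

## III. Bounds

### A. A two-sided finite sample bound

In this notation, [1, Thm. 1] states that $\Gamma_n(r)\le e^{-nE(r)}$.

**Theorem 1.** *Let $I\subset(r_c,r_\infty)$ be compact. For each $r\in I$ the supremum defining $E(r)$ is attained. There are $c,C>0$ such that, for every $n\ge1$, every $r\in I$ and every maximising order $\lambda$,*
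$$c\,n^{-1/2}e^{-nE(r)}\le\Gamma_n(r)\le C\,n^{-1/(2\lambda)}e^{-nE(r)}.$$

The proof is given in Appendix A. The upper bound is the simple bound of [8] applied to a projected pair. The new part is the lower bound.

Our test rejects when any one of a finite family of statistics $\sum_i h_\lambda(X_i)$ exceeds its threshold. Two further tests cover the ends of the range of orders. For each remaining alternative, an intermediate value argument finds an order at which the tilted mean matches the threshold. The family has one parameter, so the power of $n$ does not depend on the alphabet.

### B. Exact polynomial order

At a regular rate, the tests in the family use in total only a constant multiple of the Type I error of a single test.

**Theorem 2.** *Lebesgue almost every $r\in(r_c,r_\infty)$ is regular. At every regular rate, $E'(r)=1-1/\lambda_r$ and*
$$\Gamma_n(r)=\Theta\big(n^{-1/(2\lambda_r)}e^{-nE(r)}\big)=\Theta\big(n^{-(1-E'(r))/2}e^{-nE(r)}\big).$$

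The proof is given in Appendix A.

## IV. Exceptional and high rates on finite alphabets

From now on $\mathcal X$ is finite, with $d$ letters.

### A. Exceptional rates

The lower bound in Theorem 1 cannot be improved, and Theorem 2 does not extend to every rate.

**Theorem 3.** *On three letters there are a law $P$, a compact convex class $\mathcal C_1$ and a rate $r\in(r_c,r_\infty)$ such that, with $\mathcal C_0=\{P\}$,*
$$\Gamma_n(r)=\Theta\big(n^{-1/2}e^{-nE(r)}\big),\qquad \inf_{Q\in\mathcal C_1}\Gamma_n(r;P,Q)\ge c\,n^{-1/3}e^{-nE(r)}.$$

The proof is given in Appendix B.

### B. High rates

**Theorem 4.** *For every $r>r_\infty$ there is $c>0$ such that*
$$\Gamma_n(r)=\big(1-O(e^{-cn})\big)\,e^{-n(r-D_\infty)}.$$

The proof is given in Appendix B. Together, Theorems 2 and 4 give the exact order of the power at almost every rate above the threshold, in the setting of [1, Thm. 5].

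## V. Refining the analysis

Let both classes be polytopes and let $r$ be regular. Write $\lambda=\lambda_r$, $a=a_\lambda$, $h=h_\lambda$ and $H=H^\star_\lambda$. By Lemma 1 below, the sets
$$F_0=\{P\in\mathcal C_0:\mathbb E_Pe^{\lambda h}=H\},\qquad F_1=\{Q\in\mathcal C_1:\mathbb E_Qe^{(\lambda-1)h}=H\}$$
are faces. We call the problem *nondegenerate* if:

- the projected pair $(Q^\star,P^\star)$ is unique;
- $P^\star$ and $Q^\star$ lie in the relative interiors of $F_0$ and $F_1$, which may be single points;
- the values of $h$ lie in no arithmetic progression.

Let $R=P^\star e^{\lambda h}/H$, $\bar h=h-\mathbb E_Rh$ and $\sigma^2=\mathbb E_R\bar h^2$. Let $\mathcal H$ be the space of mean zero functions in $L^2(R)$. Define its subspaces
$$U_0=\operatorname{span}\{P/P^\star-1:P\in F_0\},\qquad U_1=\operatorname{span}\{Q/Q^\star-1:Q\in F_1\},\qquad \mathcal Z=\bar h^\perp .$$

Let $\Sigma_0,\Sigma_1$ be positive semidefinite operators on $\mathcal H$ with ranges in $U_0,U_1$. Let $N$ be the compression to $\mathcal Z$ of $\lambda(I+\Sigma_1)^{-1}-(\lambda-1)(I+\Sigma_0)^{-1}$. Set
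$$J(\Sigma_0,\Sigma_1)=\frac{\det(I+\Sigma_0)^{a/2}}{\det(I+\Sigma_1)^{1/2}\,(\det N)^{1/(2\lambda)}}$$
when $N$ is positive definite, and $J=\infty$ otherwise.

**Theorem 5.** *In a nondegenerate problem, $J$ attains its minimum $v\in(0,1]$, and*
$$\Gamma_n(r)=(v+o(1))\,\frac{\lambda^{a}}{\lambda-1}\,(2\pi n\sigma^2)^{-1/(2\lambda)}\,e^{-nE(r)}.$$

The proof is given in Appendix C. The minimising operators are the covariances of least favourable Gaussian priors at scale $n^{-1/2}$ around the projected pair.

## VI. When is the projected pair asymptotically least favourable?

**Corollary 1.** *In a nondegenerate problem, $\Gamma_n(r)/\Gamma_n(r;P^\star,Q^\star)\to v$. Moreover, $v=1$ if and only if $\bar h$ is orthogonal to $U_1$. If $F_0$ is a single point, then $\omega:=\|\Pi_{U_1}\bar h\|^2/\sigma^2<a$, where $\Pi$ denotes orthogonal projection, and*
$$v=\frac{(1-\omega/a)^{a/2}}{\sqrt{1-\omega}}.$$

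The proof is given in Appendix C.

These results answer the question about mixtures in [1] for our classes. Mixtures never improve the Rényi converse itself. Indeed, let $\bar P$ and $\bar Q$ be mixtures of product laws from the two classes, and put $S=\sum_ih_\lambda(X_i)$. Lemma 1 and Hölder's inequality give the usual tensorisation,
$$(H_\lambda^\star)^n\le\mathbb E_{\bar Q}e^{(\lambda-1)S}\le H_\lambda(\bar Q,\bar P)^{1/\lambda}\big(\mathbb E_{\bar P}e^{\lambda S}\big)^{a_\lambda}\le H_\lambda(\bar Q,\bar P)^{1/\lambda}(H_\lambda^\star)^{na_\lambda},$$
so $D_\lambda(\bar Q\|\bar P)\ge nD_\lambda$.

Mixtures do improve the Neyman–Pearson converse. They gain the factor $v$ over the projected pair in Corollary 1, and a power of $n$ over every pair in Theorem 3.

## VII. Conclusion

Between the two critical rates, the Rényi converse for convex classes loses at most a factor of order $\sqrt n$, and this is optimal. At almost every such rate the power has the same order as for the projected pair, although the constant can be smaller.

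We have not treated the single rate $r_\infty$, rates above $r_\infty$ on infinite alphabets, or unbounded likelihood ratios. The leading constant for curved classes and for lattice statistics also remains open.

## Appendix A. Bounds

For a pair $\pi=(Q,P)$ let $h_\pi=\log(q/p)$, so that $|h_\pi|\le M:=2\log\kappa$. Put
$$e_\pi(\lambda)=a_\lambda\big(r-D_\lambda(Q\|P)\big)=r-\frac{r+\log H_\lambda(\pi)}{\lambda}.$$
Fix $1<\lambda_0<\Lambda$, $g>0$, and numbers $r,E\in(0,1/g]$ such that
$$r_c\ge g,\qquad \sup_{\lambda>1}e_r(\lambda)\le E,\qquad 2M(\lambda_0-1)\le E-g,\qquad r-D_\Lambda\le E-g.\tag{2}$$
Set $\Delta_\pi=E-e_\pi$ and $\Delta=E-e_r=\min_\pi\Delta_\pi$. Both are nonnegative on $(1,\infty)$.

In this appendix, constants depend only on $\kappa,\lambda_0,\Lambda,g$ unless stated otherwise. Conditions (2) remain true when $\mathcal C_1$ is replaced by a nonempty closed convex subclass.

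### A. Properties of the projection

**Lemma 1.** *For $\lambda>1$ and every pair $\pi=(Q,P)$,*
$$\mathbb E_Pe^{\lambda h_\lambda}\le H_\lambda^\star\le\mathbb E_Qe^{(\lambda-1)h_\lambda}.\tag{3}$$
*For $\lambda\in[\lambda_0,\Lambda]$, also $\Delta_\pi(\lambda)-\Delta(\lambda)\ge c\|h_\pi-h_\lambda\|_{L^2(\mu)}^2$.*

*Proof.* The derivatives of $H_\lambda$ at the projected pair towards $P$ and towards $Q$ are nonnegative. This is (3).

Put $L=e^{h_\pi}$ and $L_*=e^{h_\lambda}$. Taylor's theorem on $[e^{-M},e^M]$ gives
$$L^\lambda\ge\lambda L_*^{\lambda-1}L-(\lambda-1)L_*^\lambda+c(h_\pi-h_\lambda)^2.$$
Integrate against $P$ and use (3). This gives $H_\lambda(\pi)\ge H_\lambda^\star+c\|h_\pi-h_\lambda\|^2$. Finally, $\Delta_\pi-\Delta=\lambda^{-1}\log(H_\lambda(\pi)/H^\star_\lambda)$ and $1\le H_\lambda\le C$. ∎

Let $\hat P_\lambda\propto Pe^{\lambda h_\lambda}$ and $\hat Q_\lambda\propto Qe^{(\lambda-1)h_\lambda}$ be the tilted probability laws. Put
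$$S_\lambda=\sum_i h_\lambda(X_i),\qquad \tau(\lambda)=r-e_r(\lambda),\qquad T_\lambda=S_\lambda-n\tau(\lambda).$$
Since $\log H_\lambda^\star=\lambda\tau(\lambda)-r$, inequality (3) gives, for $f\ge0$,
$$P^n[f]\le e^{-nr}\hat P_\lambda^n[e^{-\lambda T_\lambda}f],\qquad Q^n[f]\ge e^{-ne_r(\lambda)}\hat Q_\lambda^n[e^{-(\lambda-1)T_\lambda}f].\tag{4}$$
Both are equalities for the projected pair, and hence for singleton classes.

### B. Local probability estimates

**Lemma 2.** *Let $\pi$ be a pair and $S=\sum_ih_\pi(X_i)$. Let $W$ be a member of either class tilted by $e^{th_\pi}$, with $0\le t\le\Lambda$, and put $m=\mathbb E_Wh_\pi$.*

*(a) For $s\ge\lambda_0-1$, all $x$ and all $n$, we have $W^n[e^{-s(S-x)}\mathbf 1\{S\ge x\}]\le C/\sqrt n$.*

*(b) For each $K$ there are $L,c,n_0$ such that $W^n(x\le S\le x+L)\ge c/\sqrt n$ whenever $n\ge n_0$ and $|x-nm|\le K\sqrt n$.*

*(c) For $n\ge n_0$, the events $\{S\ge nm\}$ and $\{nm-3M\sqrt n\le S\le nm\}$ each have probability at least $1/3$.*

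*Proof.* For $\pi=(Q,P)$,
$$g\le D(Q\|P)\le\int(q-p)h_\pi\,d\mu\le\kappa\sqrt{\operatorname{Var}_\mu h_\pi}.$$
The density of $W$ is bounded below, so $c\le\operatorname{Var}_Wh_\pi\le M^2$. By the Berry–Esseen theorem, the probability of any interval differs from its Gaussian approximation by at most $C/\sqrt n$. Summing over unit intervals gives (a). Taking $L$ large gives (b). Part (c) follows directly. ∎

Apply (4) to a single pair $\pi=(Q,P)$, with $\lambda\in[\lambda_0,\Lambda]$. A test with $P^n[\varphi]\le e^{-nr}$ satisfies
$$Q^n[\varphi]\le e^{n\tau(\lambda)+u}P^n[\varphi]+Q^n(T_\lambda>u)\le e^{-ne_\pi(\lambda)}\big(e^u+Cn^{-1/2}e^{-(\lambda-1)u}\big).$$
Taking $e^u=n^{-1/(2\lambda)}$ recovers the bound of [8]:
$$\Gamma_n(r;P,Q)\le Cn^{-1/(2\lambda)}e^{-ne_\pi(\lambda)}.\tag{5}$$

### C. A grid of orders

**Lemma 3.** *The function $\Delta$ is $C$-Lipschitz on $[\lambda_0,\Lambda]$. For every $n$ there is a grid $\mathcal G=\{\lambda_0<\dots<\lambda_k=\Lambda\}$ such that*
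$$\lambda_{j+1}-\lambda_j+\|h_{\lambda_{j+1}}-h_{\lambda_j}\|_{L^2(\mu)}\le C/\sqrt n\tag{6}$$
*and, for every $\eta>0$,*
$$\sum_{\lambda\in\mathcal G}e^{-\eta n\Delta(\lambda)}\le2+C_\eta\sqrt n\int_{\lambda_0}^\Lambda e^{-\eta n\Delta(\lambda)/4}d\lambda.\tag{7}$$

*Proof.* On $(1,\Lambda+1]$, each $\Delta_\pi$ is nonnegative, and it and its second derivative are uniformly bounded. For $\lambda\in[\lambda_0,\Lambda]$ and $|s|<\min\{\lambda_0-1,1\}$, therefore,
$$0\le\Delta_\pi(\lambda)+s\Delta_\pi'(\lambda)+Cs^2.$$
Taking $s=\pm c\sqrt{\Delta_\pi(\lambda)}$ gives Glaeser's inequality [17], $|\Delta_\pi'|\le C\sqrt{\Delta_\pi}$. It also holds at zeros of $\Delta_\pi$, where the derivative vanishes. Thus the functions $\sqrt{\Delta_\pi}$ are uniformly Lipschitz. So are their minimum $y=\sqrt\Delta$ and, since $y$ is bounded, $\Delta$ itself.

Let $\pi$ and $\pi'$ be projected at $\lambda$ and $\lambda'=\lambda+\delta$. Adding the inequalities of Lemma 1 at these two orders gives
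$$c\|h_\lambda-h_{\lambda'}\|^2\le\int_\lambda^{\lambda'}(\Delta_\pi'-\Delta_{\pi'}')\le C\delta\,(y(\lambda)+\delta).$$
The last step uses that $\sqrt{\Delta_\pi}$ and $\sqrt{\Delta_{\pi'}}$ are at most $y(\lambda)+C\delta$ on $[\lambda,\lambda']$.

Define $\delta_j=1/(\sqrt n+ny(\lambda_j))$ and $\lambda_{j+1}=\min\{\Lambda,\lambda_j+\delta_j\}$. The grid is finite because $y$ is bounded, and (6) holds.

On $[\lambda_j,\lambda_{j+1}]$ we have $n\Delta\le2n\Delta(\lambda_j)+C$. Hence, for $j\le k-2$,
$$e^{-\eta n\Delta(\lambda_j)}=\delta_j\sqrt n\Big(1+\sqrt{n\Delta(\lambda_j)}\Big)e^{-\eta n\Delta(\lambda_j)}\le C_\eta\sqrt n\int_{\lambda_j}^{\lambda_{j+1}}e^{-\eta n\Delta/4}.$$
The last two grid points contribute at most $2$. ∎

### D. The test

**Lemma 4.** *(a) For $n\ge n_0$ there is a test of level $e^{-nr}$ with power at least $cn^{-1/2}e^{-nE}$.*

*(b) Let $\gamma,\delta>0$, $b\ge0$ and $n\ge n_0(\gamma,\delta,b)$. Suppose that, for some $\lambda_*\in[\lambda_0,\Lambda]$,*
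$$\Delta(\lambda)\ge\gamma\big[(\lambda-\lambda_*)^2+b/n\big]\quad\text{on }[\lambda_0,\Lambda].$$
*Then there is a test of level $\delta e^{-nr}$ with power at least $c(\gamma,\delta)\,e^{\gamma b/4}n^{-1/(2\lambda_*)}e^{-nE}$.*

*Proof.* Since $\Delta\le E+M$, we can fix $\xi>0$ with $\Lambda\xi\le1/2$ and $\Lambda\xi\Delta(\Lambda)\le g/4$. Put $t(\lambda)=\tau(\lambda)+\xi\Delta(\lambda)$. For $|u|\le\log n$, let $\varphi$ be the maximum of the tests
$$\psi_\lambda=\mathbf 1\{S_\lambda\ge nt(\lambda)+u\}\quad(\lambda\in\mathcal G),$$
$$\psi_-=e^{-ng/4}\mathbf 1\{S_{\lambda_0}\ge nt(\lambda_0)\},\qquad \psi_+=e^{-ng/4}\min\{1,e^{\Lambda(S_\Lambda-nt(\Lambda))}\}.$$
By (4) and Lemma 2(a), every $P\in\mathcal C_0$ satisfies
$$e^{nr}P^n[\varphi]\le2e^{-ng/4}+\frac C{\sqrt n}\sum_{\lambda\in\mathcal G}e^{-\lambda u-\xi n\Delta(\lambda)}.\tag{8}$$

Fix $Q\in\mathcal C_1$, and let $m(\lambda)$ be the mean of $h_\lambda$ under $\hat Q_\lambda$. There are three cases.

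*Case 1: $m(\lambda_0)\ge t(\lambda_0)$.* We have $d\hat Q_{\lambda_0}/dQ\le e^{2M(\lambda_0-1)}$. Lemma 2(c) and (2) give $Q^n[\psi_-]\ge\frac13e^{-n(E-3g/4)}$.

*Case 2: $m(\Lambda)\le t(\Lambda)$.* Convexity of the cumulant generating function and (3) give
$$m(\Lambda)\ge\frac{\log\mathbb E_Qe^{(\Lambda-1)h_\Lambda}}{\Lambda-1}\ge D_\Lambda.$$
On the second event of Lemma 2(c), the minimum in $\psi_+$ equals its exponential term. Restricting (4) to this event and using (2), we obtain
$$Q^n[\psi_+]\ge\tfrac13e^{-n(r-m(\Lambda)+g/2)-3M\sqrt n}\ge\tfrac13e^{-n(E-g/2)-3M\sqrt n}.$$

*Case 3: $m-t$ is negative at $\lambda_0$ and positive at $\Lambda$.* Because the statistics are bounded,
$$|m(\lambda)-m(\lambda')|\le C\big(|\lambda-\lambda'|+\|h_\lambda-h_{\lambda'}\|\big).$$
The function $t$ is Lipschitz. By (6), some $\lambda\in\mathcal G$ therefore has $|m(\lambda)-t(\lambda)|\le C/\sqrt n$. For this order, (4) and Lemma 2(b) give
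$$Q^n[\psi_\lambda]\ge\frac c{\sqrt n}e^{-ne_r(\lambda)-(\lambda-1)(n\xi\Delta(\lambda)+u)}\ge\frac c{\sqrt n}e^{-nE-(\lambda-1)u+n\Delta(\lambda)/2}.\tag{9}$$

For large $n$, the bounds in Cases 1 and 2 exceed both claimed powers. It remains to choose $u$.

For (a), take $u$ to be a positive constant. By (7), the right side of (8) is at most $2e^{-ng/4}+Ce^{-u}$. This is at most one when $u$ and $n$ are large, and (9) gives the power.

For (b), take $u=-(\log n)/(2\lambda_*)+B$ with $B>0$ constant. The hypothesis gives
$$|\lambda-\lambda_*|\log n\le\frac{\xi n\Delta(\lambda)}2+\frac{(\log n)^2}{2\xi\gamma n}.$$
Hence $n^{|\lambda-\lambda_*|/(2\lambda_*)}\le C_\gamma e^{\xi n\Delta(\lambda)/2}$. The right side of (8) is then at most
$$2e^{-ng/4}+C_\gamma e^{-B}\sum_{\mathcal G}e^{-\xi n\Delta/2}.$$
By (7) and the hypothesis, this sum is bounded by a constant depending on $\gamma$. Choosing $B=B(\gamma,\delta)$ gives level $\delta e^{-nr}$. The right side of (9) is at least $c_\gamma e^{-\Lambda B}n^{-1/(2\lambda_*)}e^{-nE+n\Delta(\lambda)/4}$, and $n\Delta\ge\gamma b$. ∎

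### E. Proof of Theorem 1

On $I$, both $E(r)$ and $E(r)-r+D_\infty$ are bounded away from zero. We can therefore choose $\lambda_0,\Lambda,g$ so that (2) holds with $E=E(r)$ for all $r\in I$, and also $(\lambda_0-1)r<E(r)$.

For $\lambda\le\lambda_0$ we have $e_r(\lambda)\le(\lambda_0-1)r$. For $\lambda\ge\Lambda$ we have $e_r(\lambda)\le[r-D_\Lambda]_+$. Both bounds are below $E(r)$. So the supremum is attained, and only in $(\lambda_0,\Lambda)$.

The upper bound is (5) for a projected pair. The lower bound is Lemma 4(a) for $n\ge n_0$. For smaller $n$, use the constant test $e^{-nr}$ and decrease $c$. ∎

### F. Proof of Theorem 2

A finite convex function has a second order expansion at almost every point. At such a rate $r$, there are $K,t_0>0$ with
$$E(r+t)\le E(r)+E'(r)t+Kt^2\qquad(|t|\le t_0).$$
Enlarge $K$ so that $2Kt_0\ge1$. If $\lambda_r$ is a maximising order, then $a_{\lambda_r}$ is a subgradient of $E$ at $r$, so it equals $E'(r)$. For every $\lambda>1$,
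$$e_r(\lambda)=e_{r+t}(\lambda)-a_\lambda t\le E(r)-(a_\lambda-a_{\lambda_r})t+Kt^2.$$
Taking $t=(a_\lambda-a_{\lambda_r})/(2K)$ shows that $r$ is regular.

At any regular rate, $\lambda_r$ is the unique maximiser, and
$$0\le E(r+t)-E(r)-a_{\lambda_r}t\le t^2/(4\gamma).$$
Thus $E'(r)=a_{\lambda_r}$. On $[\lambda_0,\Lambda]$ we have $|a_\lambda-a_{\lambda_r}|\ge|\lambda-\lambda_r|/\Lambda^2$. Lemma 4(b), with $b=0$ and $\delta=1$, now matches the upper bound of Theorem 1. ∎

## Appendix B. Exceptional and high rates

From here on, constants may depend on the classes and on $r$.

### A. A local expansion

Suppose that $\lambda$ maximises $e_{\pi^\star}$ for a pair $\pi^\star=(Q^\star,P^\star)$, with value $E$. Let $h=h_{\pi^\star}$, $R\propto P^\star e^{\lambda h}$, $m=r-E$ and $\bar h=h-m$. For a pair $\pi=(Q^\star(1+\theta),P^\star(1+\vartheta))$, substitution gives
$$(\lambda+s)\Delta_\pi(\lambda+s)=\log\mathbb E_R\big[e^{s\bar h}(1+\theta)^{\lambda+s}(1+\vartheta)^{1-\lambda-s}\big].$$
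Stationarity in $s$ at $\pi^\star$ means that $\mathbb E_Rh=m$. Put $x=(s,\theta,\vartheta)$ and take norms in $L^2(R)$. Taylor expansion gives
$$(\lambda+s)\Delta_\pi(\lambda+s)=\lambda\mathbb E_R\theta-(\lambda-1)\mathbb E_R\vartheta+\tfrac12\mathcal Q(x)+O\big(|x|^3+|x|(|\mathbb E_R\theta|+|\mathbb E_R\vartheta|)\big),\tag{10}$$
where
$$\mathcal Q(x)=\|s\bar h+\lambda\theta-(\lambda-1)\vartheta\|^2-\lambda\|\theta\|^2+(\lambda-1)\|\vartheta\|^2.$$

### B. Proof of Theorem 3

*The central pair.* For large $z$, let
$$P=\Big(\frac1{2z},\frac1{2z^3},1-\frac1{2z}-\frac1{2z^3}\Big),\qquad Q^\star=\Big(\frac12,\frac1{2z},\frac12-\frac1{2z}\Big).$$
Put $h=\log(Q^\star/P)$, $H=H_2(Q^\star,P)$, $R=Pe^{2h}/H$, $m=\mathbb E_Rh$, $\sigma^2=\operatorname{Var}_Rh$ and $r=D(R\|P)$.

As a function of $a_\lambda$, each $e_\pi$ has second derivative $-\lambda^3\partial_\lambda^2\log H_\lambda(\pi)<0$. Our choice of $r$ makes $\lambda=2$ stationary for $(Q^\star,P)$. It is therefore the unique maximiser, with value $E=r-m=D(R\|Q^\star)>0$.

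Let $\rho$ be the correlation of $h$ and $e^{-h}$ under $R$. It is nonzero because $e^{-h}$ is strictly decreasing in $h$. Direct calculation gives
$$\rho^2=\frac{(m-D(Q^\star\|P))^2}{\sigma^2(H-1)}.$$
As $z\to\infty$, we have $H\sim z$ and $\sigma^2\sim(\log z)^2/4$, and the numerator is $O((\log z)^2)$. Fix $z$ so large that $2\rho^2<1$.

*The class.* Let $F(Q)=\sup_\lambda e_{(Q,P)}(\lambda)$. By the implicit function theorem, $F$ and its maximiser $\lambda(Q)$ are smooth near $Q^\star$. Choose $\theta$ and $\zeta$ with
$$\mathbb E_{Q^\star}\theta=\mathbb E_R\theta=\mathbb E_{Q^\star}\zeta=0,\qquad\|\theta\|=1,\qquad\mathbb E_R\zeta=1.$$
In the plane of $R$-centred functions, $\theta$ is orthogonal to the centred version of $e^{-h}$. Hence $\langle\theta,\bar h\rangle^2=(1-\rho^2)\sigma^2$, and $\min_s\mathcal Q(s,\theta,0)=4\rho^2-2$. By (10),
$$E-F\big(Q^\star(1+t\theta+y\zeta)\big)=y-\tfrac12(1-2\rho^2)t^2+O(|t|^3+|ty|+y^2).$$
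Near $Q^\star$, the set $\{F\le E\}$ is thus $\{y\ge y(t)\}$ for a smooth function with $y(0)=y'(0)=0$ and $y''(0)=1-2\rho^2>0$. This set is locally convex.

Let $Q_t=Q^\star(1+t\theta+y(t)\zeta)$, and let $\mathcal C_1$ be the convex hull of $\{Q_t:|t|\le t_0\}$. For small $t_0$, we have $F\le E$ on $\mathcal C_1$ and $F(Q_t)=E$. Therefore $E(r)=E$ and $r>r_c$. Strict concavity gives $r-D_\infty(Q^\star\|P)<E$. Decreasing $t_0$, we obtain $r<r_\infty$ and $\lambda(Q)\in[3/2,3]$ on $\mathcal C_1$.

*Simple pairs.* For $Q\in\mathcal C_1$, use the likelihood ratio test $\mathbf 1\{T_{\lambda(Q)}\ge u\}$ of the pair $(Q,P)$, with $u=-(\log n)/(2\lambda(Q))+B$. The statistic has tilted mean zero. For a large constant $B$, (4) and Lemma 2 show that the test has level $e^{-nr}$ and power at least
$$cn^{-1/(2\lambda(Q))}e^{-nF(Q)}\ge cn^{-1/3}e^{-nE},$$
uniformly in $Q$ for large $n$. The constant test covers small $n$.

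*The mixture bound.* For a law $V$, set $f_V(t)=\mathbb E_V\log(Q_t/P)-m$. Since $\rho\ne0$, the functions $1,h,\theta$ are linearly independent. So $f_V(0)=f_V'(0)=0$ forces $V=R$, and in that case
$$f_R''(0)=y''(0)-1=-2\rho^2\ne0.$$
By compactness of the simplex, we may decrease $t_0$ so that, for each $V$, one of $|f_V|,|f_V'|,|f_V''|$ is at least $c$ throughout $[-t_0,t_0]$. In each case the set $\{t:|f_V(t)|\le\eta\}$ has length at most $C\sqrt\eta$, for all $\eta>0$. Consequently,
$$\int_{-t_0}^{t_0}e^{nf_V(t)}\mathbf 1\{f_V(t)\le0\}\,dt\le C\sum_{j\ge0}e^{-j}\sqrt{\frac{j+1}n}\le\frac C{\sqrt n}.\tag{11}$$

Now let $V$ be the empirical law. Any test satisfies
$$Q_t^n[\varphi]\le Q_t^n(f_V(t)>0)+e^{nm}P^n\big[\varphi\,e^{nf_V(t)}\mathbf 1\{f_V(t)\le0\}\big].$$
By (4) for the pair $(Q_t,P)$ and Lemma 2(a), the first term is at most $Cn^{-1/2}e^{-nE}$. If $\varphi$ has level $e^{-nr}$, then (11) bounds the average over $t$ of the second term by $Cn^{-1/2}e^{n(m-r)}$. Thus $\Gamma_n(r)\le Cn^{-1/2}e^{-nE}$. Theorem 1 gives the matching lower bound. ∎

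### C. Proof of Theorem 4

Put $E=r-D_\infty=E(r)$. The upper bound is [1, Thm. 1]. From $e_{r_\infty}(\lambda)\le r_\infty-D_\infty$ we obtain
$$a_\lambda D_\lambda\ge D_\infty-r_\infty/\lambda,\qquad e_r(\lambda)\le E-(r-r_\infty)/\lambda.\tag{12}$$

Let $f_\lambda=e^{\lambda h_\lambda}/H_\lambda^\star$. By (3), $\mathbb E_Pf_\lambda\le1$ and $\mathbb E_Qf_\lambda^{a_\lambda}\ge e^{a_\lambda D_\lambda}$. These functions are therefore uniformly bounded. Let $f$ be a subsequential limit as $\lambda\to\infty$. Then $\mathbb E_Pf\le1$ on $\mathcal C_0$ and $\mathbb E_Qf\ge e^{D_\infty}$ on $\mathcal C_1$.

*The hardest alternatives.* Let $\mathcal K$ be the compact set of $Q\in\mathcal C_1$ such that $Q\le e^{D_\infty}P$ for some $P\in\mathcal C_0$. For $Q\in\mathcal K$ we have $\mathbb E_Qf_\lambda\le e^{D_\infty}$. Convexity of $s\mapsto\log\mathbb E_Qf_\lambda^s$ and (12) give
$$\frac{\mathbb E_Q[f_\lambda^{a_\lambda}\log f_\lambda]}{\mathbb E_Qf_\lambda^{a_\lambda}}\le\frac{D_\infty-a_\lambda D_\lambda}{1-a_\lambda}\le r_\infty.$$
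Passing to the limit shows that $\mathcal K$ lies in the relatively open set
$$\mathcal O=\big\{Q\in\mathcal C_1:\mathbb E_Q[f\log f]<\tfrac12(r+r_\infty)\,\mathbb E_Qf\big\}.$$

The test $\varphi_0=\min\{1,e^{-nr}\prod_if(X_i)\}$ has level $e^{-nr}$. For $Q\in\mathcal O$, let $W\propto Qf$. The function $\log f$ is bounded on the support of $W$. Hoeffding's inequality therefore gives, uniformly on $\mathcal O$,
$$Q^n[\varphi_0]\ge e^{-nr}(\mathbb E_Qf)^n\,W^n\Big(\sum_i\log f(X_i)\le nr\Big)\ge(1-e^{-cn})e^{-nE}.$$

*The other alternatives.* Cover the compact set $\mathcal C_1\setminus\mathcal O$ by finitely many compact convex subclasses $\mathcal C'$ disjoint from $\mathcal K$. Since $D_\lambda(Q\|P)\to D_\infty(Q\|P)$ uniformly, each subclass has $\min_{\mathcal C'\times\mathcal C_0}D_\Lambda(Q\|P)>D_\infty$ for some finite $\Lambda$. Use this for $\lambda\ge\Lambda$, and (12) for $\lambda\le\Lambda$. It follows that the exponent (1) of the subclass satisfies $E_{\mathcal C'}(r)<E$.

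By continuity, there is $r'\ge r$ above the threshold of $\mathcal C'$ with $E_{\mathcal C'}(r')<E$. By [1, Thm. 5], there are tests of level $e^{-nr'}$ with power $e^{-nE_{\mathcal C'}(r')+o(n)}$ on $\mathcal C'$. Averaging over the subclasses gives a test $\varphi_1$ of level $e^{-nr}$. For some $c_1>0$ and large $n$, its power outside $\mathcal O$ is at least $e^{-n(E-c_1)}$.

The test $(1-e^{-c_1n})\varphi_0+e^{-c_1n}\varphi_1$ proves the lower bound. ∎

## Appendix C. The leading constant

### A. Proof of Theorem 5

Write $E=E(r)$ and $T=T_\lambda$, and choose $\lambda_0,\Lambda,g$ as for Theorem 1.

*Step 1: quadratic growth.* We have $U_0\cap U_1=\{0\}$. Otherwise, multiplying both $P^\star$ and $Q^\star$ by $1+t\theta$, for a common direction $\theta$ and small $t$, would give another projected pair.

The form $\mathcal Q$ is positive definite on $\mathbb R\times U_1\times U_0$. At $s=0$ it equals $\lambda(\lambda-1)\|\theta-\vartheta\|^2$. For $s\ne0$, regularity and (10) along the line through $x$ give $\mathcal Q(x)\ge cs^2$.

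Write a member of either polytope as a convex combination of vertices. The total weight of the vertices outside the face is at most a constant times the slack in (3). Hence, for all pairs,
$$\operatorname{dist}(\theta,U_1)\le C\,\mathbb E_R\theta,\qquad\operatorname{dist}(\vartheta,U_0)\le-C\,\mathbb E_R\vartheta.\tag{13}$$
Near $x=0$, (10) and (13) give $\Delta_\pi(\lambda+s)\ge c|x|^2$. Elsewhere $\Delta_\pi$ is positive, by regularity and uniqueness. By compactness,
$$\Delta_\pi(\lambda+s)\ge\gamma(s^2+\|\theta\|_\infty^2)\qquad\text{for all }\pi\text{ and }\lambda+s\in[\lambda_0,\Lambda].\tag{14}$$

*Step 2: the Gaussian problem.* For $z\in\mathcal Z$ and $\theta\in\mathcal H$, let
$$k_\theta(z)=(2\pi)^{-(d-2)/2}e^{-\|z-\theta\|^2/2}.$$
Let $\bar k_i$ be its average over $\theta\sim\mathcal N(0,\Sigma_i)$. Gaussian integration gives $J^\lambda=\int_{\mathcal Z}\bar k_1^\lambda\bar k_0^{1-\lambda}$. By Hölder's inequality, for $w\ge0$ and finite $J$,
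$$\int w^a\bar k_1\le J\Big(\int w\bar k_0\Big)^a.\tag{15}$$

To show that $J$ attains its minimum, take $w(z)=\exp\{\frac12\operatorname{dist}(z,U_0)^2-\frac\eta2\|z\|^2\}$. For $\vartheta\in U_0$,
$$\int wk_\vartheta=C\int e^{-\|\Pi_{U_0}z-\vartheta\|^2/2-\eta\|z\|^2/2}dz\le Ce^{-c\|\vartheta\|^2}.$$
For $\theta\in U_1$, the integral $\int w^ak_\theta$ is a positive constant times $e^{q_\eta(\theta)/2}$, where $q_\eta$ is a quadratic form continuous in $\eta\ge0$. At $\eta=0$,
$$q_0(\theta)=\max_{z\in\mathcal Z}\min_{\vartheta\in U_0}\big[a\|z-\vartheta\|^2-\|z-\theta\|^2\big]=\lambda^{-1}\min_{s,\vartheta}\mathcal Q(s,\theta,\vartheta)\ge c\|\theta\|^2.$$
The maximum and minimum commute because the bracket is strongly concave in $z$ and strongly convex in $\vartheta$. So $q_\eta$ is positive definite for small $\eta>0$.

By (15), $J\to\infty$ as $\|\Sigma_0\|+\|\Sigma_1\|\to\infty$. Also, $J$ is positive, continuous as a map into $(0,\infty]$, and equal to one at zero. Hence it attains a minimum $v\in(0,1]$.

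At a minimiser, set $w_*=v^{-\lambda}(\bar k_1/\bar k_0)^\lambda$. Then $\int w_*\bar k_0=1$ and $\int w_*^a\bar k_1=v$. We claim that
$$\int w_*k_\vartheta\le1\quad(\vartheta\in U_0),\qquad\int w_*^ak_\theta\ge v\quad(\theta\in U_1).\tag{16}$$

These Gaussian integrals are finite, because their averages are. They have the forms $b_0e^{\langle\vartheta,A_0\vartheta\rangle/2}$ and $b_1e^{\langle\theta,A_1\theta\rangle/2}$, with $A_i$ symmetric on $U_i$. Their averages are $b_i\det(I-\Sigma_iA_i)^{-1/2}$. With $w_*$ held fixed, the gradient of this average in $\Sigma_i$ is a positive multiple of $G_i=A_i(I-\Sigma_iA_i)^{-1}$.

Differentiating $\int\bar k_1^\lambda\bar k_0^{1-\lambda}$ shows that the gradients of $J$ are a negative multiple of $G_0$ and a positive multiple of $G_1$. Optimality over the positive semidefinite cones gives
$$G_0\preceq0\preceq G_1,\qquad\Sigma_iG_i=0.$$
Thus $\Sigma_iA_i=0$ and $A_i=G_i$. It follows that $b_0=1$ and $b_1=v$, which proves (16).

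*Step 3: the local limit.* Let $V$ be the empirical law, and put
$$Z=\sqrt n\,\Pi_{\mathcal Z}(V/R-1),\qquad s_n=\sigma\sqrt{2\pi n},\qquad Y=T+\frac{\log(\lambda s_n)}\lambda,\qquad\Gamma_n^0=\frac{\lambda^as_n^{-1/\lambda}}{\lambda-1}e^{-nE}.$$
If $f(t,z)$ is bounded, continuous almost everywhere, and zero for large $|t|$, then
$$s_nR^n[f(Y,Z)]\to\iint f(t,z)k_0(z)\,dz\,dt,\tag{17}$$
where $k_0$ is the kernel at $\theta=0$.

We recall the standard Fourier argument; see [18, Ch. 10]. Let $\ell$ be continuous and integrable, with compactly supported Fourier transform, and let $\zeta\in\mathcal Z$. Fourier inversion gives
$$s_nR^n\big[\ell(Y)e^{i\langle\zeta,Z\rangle}\big]\to e^{-\|\zeta\|^2/2}\int\ell .$$
Frequencies away from zero contribute an exponentially small amount because $h$ is nonlattice. Near zero, rescale by $\sqrt n$ and use dominated convergence, together with $\zeta\perp\bar h$ and $Y-T=o(\sqrt n)$. Apply this to $\ell(t)e^{iyt}$ with $\ell>0$. Lévy's continuity theorem then gives weak convergence of the measures weighted by $\ell$, and (17) follows.

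By (4), every $\varphi\ge0$ satisfies
$$e^{nr}(P^\star)^n[\varphi]=s_nR^n[\lambda e^{-\lambda Y}\varphi],\qquad\frac{(Q^\star)^n[\varphi]}{\Gamma_n^0}=s_nR^n[(\lambda-1)e^{-(\lambda-1)Y}\varphi].\tag{18}$$
If $\theta_n\to\theta$, then uniformly on bounded sets of $(Y,Z)$,
$$\prod_i\Big(1+\frac{\theta_n(X_i)}{\sqrt n}\Big)=\exp\Big\{\sqrt n\,\mathbb E_R\theta_n+\langle\theta,Z\rangle-\tfrac12\|\theta\|^2+o(1)\Big\}.\tag{19}$$
For $\theta\in\mathcal H$, the last two explicit terms in the exponent change $k_0$ into $k_\theta$.

*Step 4: achievability.* Fix $\delta\in(0,1/2)$. Consider the nonempty sets among the $2d$ convex subclasses
$$\big\{Q\in\mathcal C_1:\pm(Q(x)/Q^\star(x)-1)\ge\sqrt{b/n}\big\},\qquad x\in\mathcal X.$$
By (14), Lemma 4(b) applies to each of them at level $\delta e^{-nr}/(2d)$. Choose $b$ so large that the resulting powers are at least $\Gamma_n^0$ for large $n$. The remaining alternatives have the form $Q^\star(1+\theta_n/\sqrt n)$ with $\|\theta_n\|_\infty\le\sqrt b$.

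For these, use the test $f_K(Y,Z)$, where
$$f_K(t,z)=\mathbf 1\{e^{-\lambda t}\le(1-2\delta)w_*(z),\ |t|\le K,\ \|z\|\le K\}.$$

To bound its level, take any sequence $P^\star(1+\vartheta_n/\sqrt n)$ in $\mathcal C_0$. Recall that $\mathbb E_R\vartheta_n\le0$. Along a subsequence, one of the following holds.

- $\|\vartheta_n\|\to\infty$. On the support of the test, the log-likelihood ratio to $P^\star$ is at most $C_K\|\vartheta_n\|-c\|\vartheta_n\|^2$, which tends to $-\infty$.
- $\vartheta_n\to\vartheta\notin U_0$. The log-likelihood ratio again tends to $-\infty$, by (13) and (19).
- $\vartheta_n\to\vartheta\in U_0$. By (16)–(19), the upper limit of $e^{nr}$ times the Type I error is at most $(1-2\delta)\int w_*k_\vartheta\le1-2\delta$.

The maximum of $f_K(Y,Z)$ and the subclass tests therefore has level $e^{-nr}$ for large $n$.

For the power, pass to a subsequence with $\theta_n\to\theta$, and recall that $\mathbb E_R\theta_n\ge0$. If $\theta\notin U_1$, then (13) and (19) show that the power divided by $\Gamma_n^0$ tends to infinity, provided $K$ is large. If $\theta\in U_1$, its lower limit is at least
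$$\iint(\lambda-1)e^{-(\lambda-1)t}f_K(t,z)\,k_\theta(z)\,dz\,dt.$$
As $K\to\infty$, this increases to $(1-2\delta)^a\int w_*^ak_\theta$. By Dini's theorem the convergence is uniform for $\|\theta\|_\infty\le\sqrt b$. Using (16) and letting $\delta\downarrow0$, we obtain $\liminf\Gamma_n(r)/\Gamma_n^0\ge v$.

*Step 5: converse.* Let $\varphi_n$ have level $e^{-nr}$, and take a subsequence on which its power divided by $\Gamma_n^0$ tends to its upper limit $v'$. By (17), along a further subsequence the measures $s_nR^n[\varphi_n\mathbf 1\{(Y,Z)\in\cdot\}]$ converge vaguely to $f(t,z)k_0(z)\,dt\,dz$, with $0\le f\le1$. Put
$$w(z)=\int\lambda e^{-\lambda t}f(t,z)\,dt.$$
For $\vartheta\in U_0$, the law $P^\star(1+\vartheta/\sqrt n)$ eventually lies in $\mathcal C_0$. So (18), (19) and restriction to compact sets give $\int wk_\vartheta\le1$.

Fix $\theta\in U_1$ and let $Q_{n,\theta}=Q^\star(1+\theta/\sqrt n)$. We check that no power escapes to infinity. Under $Q^\star$, the contributions to the power are bounded as follows.

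- The region $Y<-K$ contributes at most $Ce^{-K}\Gamma_n^0$, by (18) and the level constraint.
- The region $Y>K$ contributes at most $Ce^{-(\lambda-1)K}\Gamma_n^0$, by Lemma 2(a).
- The region $|Y|\le K$, $\|Z\|>K'$ contributes an arbitrarily small multiple of $\Gamma_n^0$ when $K'$ and $n$ are large, by (17).

Let $O$ be the union of these regions. Since $\prod_i(1+\theta(X_i)/\sqrt n)^2\le C\prod_i(1+2\theta(X_i)/\sqrt n)$, the Cauchy–Schwarz inequality gives
$$Q_{n,\theta}^n[\varphi_n\mathbf 1_O]^2\le C\,Q_{n,2\theta}^n[\varphi_n]\,(Q^\star)^n[\varphi_n\mathbf 1_O].$$
By (5) and (10), $Q_{n,2\theta}^n[\varphi_n]=O(\Gamma_n^0)$. So $O$ is negligible under $Q_{n,\theta}$ as well. Hence
$$v'\le\iint(\lambda-1)e^{-(\lambda-1)t}f(t,z)k_\theta(z)\,dt\,dz\le\int w^ak_\theta.$$
The last inequality is the Neyman–Pearson lemma in $t$: for given $w(z)$, the best $f(\cdot,z)$ is the indicator of an upper half line. Average over the minimising Gaussian priors and apply (15). This gives $v'\le v$. ∎

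### B. Proof of Corollary 1

For the singleton classes $\{P^\star\}$ and $\{Q^\star\}$, the rate is regular by strict concavity of $e_{\pi^\star}$ in $a_\lambda$. Theorem 5 then gives $\Gamma_n(r;P^\star,Q^\star)\sim\Gamma_n^0$, which proves the first claim.

If $U_1\perp\bar h$, then $\int\bar k_1=1\ge\int\bar k_0$. Taking $w=1$ in (15) gives $v=1$.

Otherwise, let $\theta$ be the unit vector along $\Pi_{U_1}\bar h$, and let $\omega=\langle\theta,\bar h\rangle^2/\sigma^2>0$. For $\Sigma_0=0$ and $\Sigma_1=\frac x{1-x}\,\theta\otimes\theta$,
$$J^2=(1-x)\big(1-\lambda(1-\omega)x\big)^{-1/\lambda}.$$
The derivative at $x=0$ is $-\omega$, so $v<1$.

Positive definiteness of $\mathcal Q$ gives $\lambda(1-\omega)>1$, that is, $\omega<a$. The minimum over $x$ occurs at $x=\omega/((\lambda-1)(1-\omega))<1$. Its value is $v_1^2=(1-\omega/a)^a/(1-\omega)$.

Now suppose $U_0=\{0\}$. Step 2, applied with the line through $\theta$ in place of $U_1$, gives a function $w_*$ of $\langle z,\theta\rangle$ that satisfies (16) on this line with value $v_1$. Every element of $U_1$ has the form $t\theta+\theta'$, with $\theta'$ orthogonal to both $\theta$ and $\bar h$. Translating $z$ by $\theta'$ leaves $w_*$ unchanged, so (16) holds on all of $U_1$. By (15), $J\ge v_1$ everywhere, and therefore $v=v_1$. ∎
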